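# Verifying a minimal class of models: a computational threshold at $n=k^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal class consists of all regression models of size $k$ that fit almost as well as the best one. Conclusions drawn from it are justified only if no member was overlooked. We study how many observations are needed to prove this in polynomial time when the coefficients are bounded. We give a semidefinite certificate that is valid for every data set, and that succeeds for correlated sub-Gaussian predictors once $n\gtrsim k^{3/2}\sqrt{\log p}$. It proves that the selected subset is globally optimal, leads to an exact listing of the class, and verifies the restricted eigenvalue condition at a given support. To our knowledge, earlier polynomial-time methods require $n$ of order $k^2$. Under a planted biclique conjecture the exponent $3/2$ cannot be improved, even for independent Gaussian predictors, where order $k\log p$ observations suffice to find the best model.

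## 1 Introduction

When the number of predictors $p$ exceeds the number of observations $n$, many small regression models may fit about equally well. Nevo and Ritov (2015) proposed to report all of them, and called the collection a minimal class of models. The class is read as a whole. For instance, a predictor that occurs in every member is regarded as essential. Their algorithm builds a reservoir of predictors with the Lasso and the Elastic Net, and explores it by simulated annealing. They left open whether it finds the entire class.

One overlooked model can reverse the conclusions. The usual way to exclude such a model is a design assumption, such as the restricted eigenvalue condition of Bickel et al. (2009). However, the minimal class was introduced because assumptions of this kind cannot be checked. For random designs they hold when $n\gtrsim k\log p$, whereas the known polynomial-time checks need $n\gtrsim k^2$.

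We therefore ask the following question. After a search has returned a model, when can we prove from the data, in polynomial time, that no very different model fits as well?

Suppose that competing models may have coefficients up to a fixed multiple of the true ones. We show that the answer is then $n\approx k^{3/2}$. Above this sample size, a semidefinite program confines the whole class. Below it, assuming a planted biclique conjecture, a competing model can be hidden in data that no efficient test distinguishes from data with independent Gaussian predictors. The hidden model omits half of the true predictors, or any larger fixed fraction if the coefficient bound is relaxed enough. In this range our certificate takes time $p^{O(k^3\log p/n^2)}$, and an unconditional bound for low-degree polynomials matches this exponent up to the logarithm.

Section 2 defines the verification problem and reviews earlier work. Section 3 presents the certificate, and Section 4 the lower bounds. Section 5 is a brief discussion. Proofs are collected in the appendix.

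## 2 Description of the problem

The data are an $n\times p$ matrix $X$ and a response $Y\in\mathbb R^n$, with $2\le k\le n\le p$. Put $\hat\Sigma=X^TX/n$ and $\mathrm{MSE}(\beta)=\|Y-X\beta\|_2^2/n$. For a set $A$ of predictors, $X_A$ is the corresponding submatrix, $\mathcal P_A$ is the projection onto its span, $1_A$ is the indicator vector, and $I_A=\mathrm{diag}(1_A)$. For a $p\times p$ matrix $\Sigma$ we write $\Sigma_A=I_A\Sigma I_A$. The semidefinite order is denoted by $\preceq$.

Given $M\in(0,\infty]$, let
$$
m(S)=\min\{\mathrm{MSE}(\beta):\ \mathrm{supp}\,\beta\subseteq S,\ \|\beta\|_\infty\le M\},\qquad m^*=\min_{|S|=k}m(S).
$$
The minimal class with tolerance $\eta\ge0$ is
$$
\mathcal G=\mathcal G(k,\eta)=\{S:\ |S|=k,\ m(S)\le m^*+\eta\}.
$$
Nevo and Ritov take $M=\infty$. A finite $M$ is customary in exact best subset selection, where it is set to a small multiple of the largest preliminary coefficient (Bertsimas et al., 2016).

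A *verifier* receives the data and a candidate set $A$. It either asserts a specified statement or abstains, and its assertion must be true for every input. We consider three statements:

- Every member of $\mathcal G$ contains at least $\omega k$ predictors of $A$.
- $A$ is a best model, that is, $m(A)=m^*$.
- $\mathrm{RE}(A,c_0)\ge c$, where
$$
\mathrm{RE}(A,c_0)=\min\Big\{\frac{z^T\hat\Sigma z}{\|z_A\|_2^2}:\ z\ne0,\ \|z_{A^c}\|_1\le c_0\|z_A\|_1\Big\}.
$$

Distributional assumptions serve only to show that a verifier does not abstain. Running times refer to real arithmetic with access to Gaussian random numbers.

The lower bounds concern the *reference model* $\mathbb Q$. In it, $X$ has independent $N(0,1)$ entries and
$$
Y=X\beta^0+\epsilon,\qquad \beta^0=b\,1_{S_0},\qquad S_0=\{1,\dots,k\},\qquad M=Bb,
$$
with $\epsilon\sim N_n(0,I)$ independent of $X$. Finding $S_0$ is easy here. If $C\sqrt{\log p/n}\le b\le k^{-1/2}$, Bernstein's inequality shows that the $k$ largest entries of $X^TY$ identify it with high probability.

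### 2.1 Relation to other work

Checking the restricted eigenvalue condition is NP-hard in the worst case (Dobriban and Fan, 2016). The verifiable conditions of Juditsky and Nemirovski (2011) and d'Aspremont and El Ghaoui (2011) reach $k\approx\sqrt n$. Wang et al. (2016) and Ding et al. (2021) give evidence that this is the limit for restricted isometry, which concerns all supports at once. For a single support, the standard sufficient conditions are the uniform irrepresentable condition and entrywise closeness to a regular Gram matrix (van de Geer and Bühlmann, 2009). For random designs these also stop at $k\approx\sqrt n$. We reach $k\approx n^{2/3}$.

Dual certificates for penalized criteria can succeed with $n\asymp k\log p$; see Pilanci et al. (2015) for the ridge penalty. They do not exclude a model with the same fit and a larger penalty, and our hidden models are of this kind. Branch and bound can certify a best subset (Bertsimas et al., 2016) or an entire near-optimal class (Liu and Lodi, 2026), without a polynomial bound on the running time. Cox and Battey (2017) also report sets of models after a preliminary reduction. The lower bounds of Zhang et al. (2014), Foster et al. (2015) and Buhai et al. (2024) concern finding a good predictor for difficult designs. In our lower bounds the design is ideal and the true model is given.

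Several tools are borrowed. The first level of our program is the dual of the sparse principal components relaxation of d'Aspremont et al. (2007); see also Berthet and Rigollet (2013). The higher levels use Maurey's sampling argument, as in Oliveira (2016). Separating the diagonal of a squared sample mean is familiar from Chen and Qin (2010). The related problem of certifying sparse singular values is studied by Diakonikolas et al. (2025). Proving hardness of certification by an undetectable planting follows Wang et al. (2016) and Bandeira et al. (2020). The hyperplane matrices in our reduction come from Brennan and Bresler (2020).

## 3 A verification algorithm

### 3.1 The certificate

For a symmetric $p\times p$ matrix $E$ and an integer $t\ge2$, define
$$
\nu_t(E)=\max_{u_1,\dots,u_t\in\{\pm e_1,\dots,\pm e_p\}}\ \frac1{t(t-1)}\sum_{i\ne j}u_i^TEu_j ,
$$
where $e_1,\dots,e_p$ is the standard basis. Thus $\nu_2(E)$ is the largest absolute entry of $E$. If $\|z\|_1=1$, we can draw $u_1,\dots,u_t$ independently with mean $z$. Taking expectations gives $z^TEz\le\nu_t(E)$.

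For a target matrix $\Gamma\succeq0$, let
$$
\tau_t(\Gamma)=\inf\{\nu_t(E):\ \hat\Sigma+E\succeq\Gamma\}.
$$
Then, for every data set,
$$
z^T\hat\Sigma z\ \ge\ z^T\Gamma z-\tau_t(\Gamma)\|z\|_1^2\qquad\text{for all }z\in\mathbb R^p. \tag{1}
$$
The value $\tau_t$ is monotone in $\Gamma$. It is given by a semidefinite program with $(2p)^t$ linear constraints, which can be solved to the required accuracy in time $p^{O(t)}$. Any feasible $E$ gives a valid bound.

To bound $\tau_t$ we need one assumption.

**(A1)** The rows $x_1,\dots,x_n$ of $X$ are i.i.d. and centered, with covariance $\Sigma$ satisfying $\Sigma_{jj}\le1$. Moreover, $\|\langle x_i,z\rangle\|_{\psi_2}\le\psi\,(z^T\Sigma z)^{1/2}$ for all $z$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

The matrix $\Sigma$ is unknown. It may be singular, and its largest eigenvalue is not restricted.

**Theorem 1.** *Assume (A1), and let $\Lambda$ be a nonrandom matrix of rank at most $k$ with $0\preceq\Lambda\preceq\Sigma$. For each $\delta\in(0,1)$ there is $C=C(\psi,\delta)$ such that, if $n\ge C(k+t\log p)$, then with probability at least $1-C/p$,*
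$$
\tau_t\big((1-\delta)\Lambda\big)\le\frac Cn\Big(\sqrt{\frac{k\log p}{t}}+\log p\Big).
$$

The proof is in Appendix A.1. The obvious choice $E=\Sigma-\hat\Sigma$ has entries of order $\sqrt{\log p/n}$. If only a rank $k$ part of $\Sigma$ must be preserved, and $k\ge\log p$, the theorem reduces the perturbation by a factor $\sqrt{k/n}$.

Independent predictors show where the gain comes from. A combination $Xv$ of predictors outside $A$ can replace part of $A$ only if $\|\mathcal P_AXv\|_2^2$ is of order $n$. The projected columns are $k$-dimensional Gaussian vectors. The triangle inequality bounds this quantity by about $k\|v\|_1^2$. Expanding the square gives instead about $k\|v\|_2^2+\sqrt{k\log p}\,\|v\|_1^2$. For a flat unit vector with $k$ entries, the two bounds are $k^2$ and $k^{3/2}\sqrt{\log p}$.

On the cone that defines $\mathrm{RE}(A,c_0)$ we have $\|z\|_1^2\le(1+c_0)^2|A|\,\|z_A\|_2^2$. Hence (1) and Theorem 1 give the following.

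**Corollary 1.** *For every data set, every $\phi\ge0$ and every $A$ of size $k$,*
$$
\mathrm{RE}(A,c_0)\ge\phi-(1+c_0)^2k\,\tau_t(\phi I_A).
$$
*Suppose that (A1) holds, $A$ is nonrandom, and $\Sigma\succeq\phi_0I_A$, with $\psi$, $c_0$ and $\phi<\phi_0$ fixed. If $n/(k^{3/2}\sqrt{\log p}+k\log p)\to\infty$, then for $t=2$ the right side tends to $\phi$ in probability.*

The set $A$ may also be selected using a fraction $\delta$ of the observations. We then apply Theorem 1 to the Gram matrix $\hat\Sigma'$ of the others, and use $\hat\Sigma\succeq(1-\delta)\hat\Sigma'$.

### 3.2 Listing the class

Let $A$ be a candidate model of size $k$, with $X_A$ of full rank and least squares estimate $\hat\beta$. Put
$$
\hat b=\min_{j\in A}|\hat\beta_j|,\qquad \hat\lambda=\frac1n\|X^T(Y-X\hat\beta)\|_\infty,\qquad \tau=\tau_t(\phi I_A),
$$
and define the *margin*
$$
\Delta=(\phi-2k\tau)\,\hat b^2-2k\tau M^2-2\hat\lambda M .
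$$
We choose $\phi\in[0,1]$ to maximize $\Delta$. This can be done within the same semidefinite program.

**Proposition 1.** *For every data set, if $\|\hat\beta\|_\infty\le M$ and $\Delta>0$, then*
$$
m(S)\ge m(A)+\Delta\,|A\setminus S|\qquad\text{for all }S\text{ with }|S|=k .
$$

In that case $A$ is the unique best model, and every member of $\mathcal G$ lies within $\eta/\Delta$ swaps of it. Fitting the models in this neighborhood lists $\mathcal G$ exactly. The following assumptions ensure a positive margin.

**(A2)** $Y=X\beta^0+\epsilon$, where $\epsilon\sim N_n(0,\sigma^2I)$ is independent of $X$, and $\beta^0$ has support $S_0$ of size $k$.

**(A3)** $\Sigma\succeq\phi_0I_{S_0}$ for some $\phi_0>0$.

**(A4)** $b\le|\beta^0_j|\le M/2$ for $j\in S_0$, where $M=Bb<\infty$.

Assumption (A3) holds whenever the smallest eigenvalue of $\Sigma$ is at least $\phi_0$. It also allows arbitrary collinearity outside $S_0$. No irrepresentable condition is needed.

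**Theorem 2.** *Assume (A1)–(A4), and let $2\le t\le k$ and $\delta\in(0,1)$. There is $C=C(\psi,\phi_0,\delta)$ such that, if*
$$
n\ge CB^2\Big(k^{3/2}\sqrt{\frac{\log p}t}+k\log p+\frac{\sigma^2\log p}{b^2}\Big), \tag{2}
$$
*then with probability at least $1-C/p$ the following hold for $A=S_0$.*

*(a) Proposition 1 applies, with $\Delta\ge(1-\delta)\phi_0b^2$.*

*(b) If also $\Sigma_{S_0}\preceq\phi_1I$, then for every $\eta\ge0$ the listing fits at most $(p^2|\mathcal G|)^J$ models, where $J=\lceil2\phi_1B^2/((1-\delta)\phi_0)\rceil$.*

The proofs are in Appendix A.2. With $t=2$ and fixed $B,\phi_0,\phi_1$, we obtain the class and a proof of its completeness in time polynomial in the input and output sizes. Any consistent selector can supply the candidate; see Loh and Wainwright (2017) for correlated predictors. A wrong candidate cannot lead to a false assertion.

For smaller samples, the first term in (2) calls for $t\asymp B^4k^3\log p/n^2$. At $t=k$ this term is absorbed by the second, and we recover the usual sample size $k\log p$.

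### 3.3 Checking a reservoir of predictors

When competing models do exist, (A3) fails. The question then is whether the reservoir $A$ used by the search contains the predictors from which they are built. The same certificate applies, with arbitrary collinearity inside $A$.

Let $\hat S\subseteq A$ be any model of size $k$ found by the search, and let $\hat\beta$ attain $m(\hat S)$. One Lasso fit gives the gap
$$
g=m(\hat S)-\min_{\|\beta\|_1\le kM}\mathrm{MSE}(\beta).
$$

**Proposition 2.** *For every data set, every $\phi>0$ and every $S\in\mathcal G$,*
$$
\frac1n\big\|(I-\mathcal P_{S\cap A})X\hat\beta\big\|_2^2\le\frac1\phi\Big[\big(\sqrt{\eta+g}+\sqrt g\big)^2+4k^2M^2\tau_t(\phi\hat\Sigma_A)\Big]. \tag{3}
$$

**Corollary 2.** *Assume (A1) and (A2), with $\psi,\sigma,\eta$ fixed and $\|\beta^0\|_\infty\le M=O(k^{-1/2})$. Let $A$ be nonrandom, and let the largest canonical correlation between the predictors in $A$ and those outside it be at most a fixed $\rho<1$. Suppose that $m(\hat S)=m^*+o_P(1)$ and*
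$$
n\big/\big(k\sqrt{|A|\log p}+k\log p+|A|\big)\to\infty .
$$
*Then for $t=2$ and any fixed $\phi\in(0,1-\rho^2)$, the right side of (3) is $\eta/\phi+o_P(1)$.*

The proofs are in Appendix A.3. We can thus verify, simultaneously for all members of the class, that their predictors inside the reservoir already reproduce the fit.

## 4 Hidden competing models

We now show that the exponent $3/2$ is forced. Consider an $ah\times N$ matrix of signs whose rows are divided into $a$ known groups of size $h$. Under the null law, all entries are independent fair signs. Under the planted law, we choose one row uniformly from each group and a uniform set of $r$ columns, and reset the resulting submatrix to $+1$.

**(B1)** Suppose that $ah$ and $N$ are polynomially related, $a=o(\sqrt{ah})$ and $r=o(\sqrt N)$. Then the acceptance probabilities of any randomized polynomial-time test under the two laws differ by $o(1)$.

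This is the partite form of the bipartite planted clique conjecture, called $k$-BPC by Brennan and Bresler (2020). We use it only when $a$ and $r$ are polynomially below these limits.

**Theorem 3.** *Assume (B1). Consider the reference model with $k\to\infty$, $k^2\le p\le k^{O(1)}$, $n/(k\log p)\to\infty$, and*
$$
n\le k^{3/2-\alpha}\quad\text{for some fixed }\alpha>0 .
$$
*In each of the following cases, any polynomial-time verifier asserts the statement with probability tending to zero.*

*(a) The statement is that every member of $\mathcal G$ contains at least $\omega k$ predictors of $S_0$. Here $b=k^{-1/2}$, the constants $\eta>0$ and $\omega$ are fixed, and $\omega>1/q$ for some fixed prime $q\le B$.*

*(b) The statement is that $S_0$ is a best model. Here $B\ge2$ and $b=C_0\sqrt{\log p/n}$, for any fixed $C_0\ge1$.*

*(c) The statement is that $\mathrm{RE}(S_0,c_0)\ge c$, for any fixed $c_0,c>0$.*

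The proof is in Appendix A.4. Suppose that $B\ge2$ is fixed, $\omega<1-\eta$, $C_0$ is large and $c<1$. Then all three statements are true with probability tending to one, by Section 3 with $t=k$. They become verifiable in polynomial time once $n\ge Ck^{3/2}\sqrt{\log p}$. Part (b) also shows that the sample size for listing cannot be improved, since for $\eta=0$ the class has a single member.

For example, take $\eta=0.005$ and $B=101$. Above the threshold, we can prove that every good model keeps $99\%$ of the true predictors. Below it, we cannot prove that every good model keeps $1\%$ of them.

The next result needs no conjecture and covers every signal strength. It concerns tests given by polynomials, whose degree is commonly used as a proxy for the exponent of the running time.

**Theorem 4.** *Consider the reference model with $b>0$, $2\le B\le\infty$, $k\to\infty$, $p\ge k^2$, $n/(k\log p)\to\infty$ and fixed $\eta>0$. There is a law $\mathbb P$ of $(X,Y)$ with the following properties.*

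*(a) With $\mathbb P$-probability tending to one, some member of $\mathcal G$ contains at most $(1/2+o(1))k$ predictors of $S_0$.*

*(b) Every polynomial $f(X,Y)$ of degree at most*
$$
D=2^{-16}\min\Big\{\frac{k^2}n,\ \frac{B^4k^3}{n^2}\Big\}
$$
*satisfies $|E_{\mathbb P}f-E_{\mathbb Q}f|\le Ckp^{-1/2}\,(\mathrm{Var}_{\mathbb Q}f)^{1/2}$, with $C$ an absolute constant.*

The proof is in Appendix A.5. When $p/k^2\to\infty$, these polynomials do not separate the two laws. The second term in $D$ equals the level $t$ required by Theorem 2, up to a factor of order $\log p$.

The first term is the exponent for certifying restricted isometry, up to logarithms (Ding et al., 2021). That property also suffices for verification. Indeed, if $z^T\hat\Sigma z\ge\phi\|z\|_2^2$ for all $2k$-sparse $z$, then identity (7) below gives the margin $\phi\hat b^2-\hat\lambda^2/\phi$ with $M=\infty$. In the low-degree sense, the threshold for the original class of Nevo and Ritov is therefore $k^2$, and bounding the coefficients lowers it to $k^{3/2}$.

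## 5 Discussion

Finding a good model and excluding its competitors have different computational requirements. For $k\log p\ll n\ll k^{3/2}$, a search may find the true model every time and still miss a very different model with almost the same fit. Under (B1), no efficient choice of scores, temperatures or starting points removes this possibility. For larger samples it can be excluded by a calculation whose validity rests on no assumption about the data.

Our lower bounds are either conditional or restricted to low-degree polynomials. They require $p\ge k^2$, and we have not determined the threshold for smaller $p$. We do not know whether (B1) implies the $k^2$ bound for $M=\infty$. Finally, Proposition 2 checks a reservoir but does not construct one, and the search inside it remains a combinatorial problem.

# Appendix

## A Proofs

We use the following standard facts (Vershynin, 2018, Sections 2.7, 2.8 and 4.6).

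**(F1)** The sub-exponential norm satisfies $\|\xi\xi'-E\xi\xi'\|_{\psi_1}\le C\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$. A sum of at most $n$ independent centered variables with $\psi_1$-norm at most one has $L_s$-norm at most $C\sqrt{ns}$, for $1\le s\le n$.

**(F2)** Let $F$ have $n$ independent, centered, isotropic rows in $\mathbb R^d$, with sub-Gaussian norm at most $\psi$. With probability at least $1-2e^{-u^2}$, all its singular values are within $C\psi^2(\sqrt d+u)$ of $\sqrt n$.

### A.1 Proof of Theorem 1

Constants may depend on $\psi$ and $\delta$. Write $|z|_\Sigma^2=z^T\Sigma z$, and let $\Sigma^{-1/2}$ be the pseudo-inverse of $\Sigma^{1/2}$. We may assume $\Lambda\ne0$.

The matrix $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ has norm at most one and rank $d\le k$. Let the columns of $V$ be an orthonormal basis of its range, and put
$$
f_i=V^T\Sigma^{-1/2}x_i,\qquad K=E f_ix_i^T=V^T\Sigma^{1/2}.
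$$
The vectors $f_i\in\mathbb R^d$ are isotropic with sub-Gaussian norm at most $\psi$. Also $K^TK=\Sigma^{1/2}VV^T\Sigma^{1/2}\succeq\Lambda$. Define
$$
\xi_i=f_ix_i^T-K,\qquad R=\frac1{n^2}\sum_{i\ne j}\xi_i^T\xi_j .
$$

**Lemma 1.** *For each fixed $z$ and $1\le s\le n-k$,*
$$
\|z^TRz\|_{L_s}\le C|z|_\Sigma^2\,\frac{\sqrt{s(k+s)}}n .
$$

*Proof.* If $|z|_\Sigma=0$, then $\xi_iz=0$ almost surely. We may thus assume $|z|_\Sigma=1$. For $H\subseteq\{1,\dots,n\}$ let $Z_H=\sum_{i\in H}\xi_iz$. By (F1), for every $\theta\in\mathbb R^d$ and $1\le s'\le n$,
$$
\|\langle Z_H,\theta\rangle\|_{L_{s'}}\le C\sqrt{ns'}\,\|\theta\|_2 . \tag{4}
$$
Take a $1/2$-net of the unit sphere with at most $5^d$ points. Applying (4) on the net with $s'=k+s$ gives
$$
\big\|\,\|Z_H\|_2\big\|_{L_s}\le2\cdot5^{d/(k+s)}\,C\sqrt{n(k+s)}\le10C\sqrt{n(k+s)} .
$$
The vectors $Z_H$ and $Z_{H^c}$ are independent. Conditioning on the second and using (4) yields
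$$
\|\langle Z_H,Z_{H^c}\rangle\|_{L_s}\le C'n\sqrt{s(k+s)} .
$$
Finally, $n^2z^TRz$ is four times the average of $\langle Z_H,Z_{H^c}\rangle$ over all subsets $H$. The triangle inequality completes the proof. $\square$

Let $\mathcal Z$ consist of the signed basis vectors and all sums of $t$ of them, so that $|\mathcal Z|\le p^{3t}$. Set $s=4t\log p$ and $\vartheta=C_1\sqrt{s(k+s)}/n$, with $C_1$ a large constant. Lemma 1, (F1), Markov's inequality and a union bound show that, with probability at least $1-2/p$,
$$
|z^TRz|\le\vartheta|z|_\Sigma^2,\qquad \tfrac12|z|_\Sigma^2\le z^T\hat\Sigma z\le2|z|_\Sigma^2\qquad\text{for all }z\in\mathcal Z .
$$
Put $E_0=R-2\vartheta\hat\Sigma$. Then $z^TE_0z\le0$ on $\mathcal Z$, and each diagonal entry of $E_0$ is at least $-5\vartheta$. For signed basis vectors $u_1,\dots,u_t$ with sum $z$,
$$
\sum_{i\ne j}u_i^TE_0u_j=z^TE_0z-\sum_iu_i^TE_0u_i\le5t\vartheta .
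$$
Therefore
$$
\nu_t(E_0)\le\frac{5\vartheta}{t-1}\le\frac Cn\Big(\sqrt{\frac{k\log p}t}+\log p\Big). \tag{5}
$$

It remains to show that a constant multiple of $E_0$ is feasible. Let $F$ have rows $f_i^T$, and put $\hat K=F^TX/n$ and $\gamma=\delta/8$. Apply (F2) to $F$ and to each of its $n\le p$ rows. With probability at least $1-C/p$,
$$
\|F\|_{\rm op}^2\le(1+\gamma)n,\qquad \max_i\|f_i\|_2^2\le C(k+\log p).
$$
The first bound gives $\hat K^T\hat K\preceq(1+\gamma)\hat\Sigma$. Since $\xi_i^T\xi_i\preceq2\|f_i\|_2^2\,x_ix_i^T+2K^TK$, the second gives
$$
(\hat K-K)^T(\hat K-K)=\frac1{n^2}\sum_i\xi_i^T\xi_i+R\ \preceq\ \vartheta'\hat\Sigma+\frac2nK^TK+E_0 ,
$$
where $\vartheta'=2C(k+\log p)/n+2\vartheta$. Substitute both into
$$
K^TK\preceq(1+\gamma)\hat K^T\hat K+(1+\gamma^{-1})(\hat K-K)^T(\hat K-K).
$$
We obtain
$$
c_1K^TK\preceq c_2\hat\Sigma+(1+\gamma^{-1})E_0, \tag{6}
$$
with $c_1=1-2(1+\gamma^{-1})/n$ and $c_2=(1+\gamma)^2+(1+\gamma^{-1})\vartheta'$.

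If $n/(k+t\log p)$ is large enough, then $c_1\ge1-\delta/4$ and $1\le c_2\le1+\delta/2$. Hence $c_1/c_2\ge1-\delta$. By (6), the matrix $E=(1+\gamma^{-1})E_0/c_2$ satisfies $\hat\Sigma+E\succeq(1-\delta)\Lambda$. The theorem follows from (5). $\square$

### A.2 Proofs of Proposition 1 and Theorem 2

*Proposition 1.* Let $\beta$ attain $m(S)$, and put $z=\beta-\hat\beta$ and $d=|A\setminus S|=|S\setminus A|$. Then
$$
\|z_A\|_2^2\ge d\hat b^2,\qquad \|z_{A^c}\|_1\le Md,\qquad \|z\|_1^2\le2k\|z_A\|_2^2+2kM^2d .
$$
We have $m(A)=\mathrm{MSE}(\hat\beta)$, and the residual of $\hat\beta$ is orthogonal to $X_A$. Hence
$$
m(S)-m(A)=z^T\hat\Sigma z-\frac2n(Y-X\hat\beta)^TX_{A^c}z_{A^c}. \tag{7}
$$
By (1), this is at least
$$
(\phi-2k\tau)\|z_A\|_2^2-2k\tau M^2d-2\hat\lambda Md .
$$
Since $\Delta>0$ implies $\phi>2k\tau$, the last expression is at least $\Delta d$. $\square$

*Theorem 2.* By (F1) and (F2), with probability at least $1-C/p$ we have $\max_j\hat\Sigma_{jj}\le2$ and $\frac12\Sigma_{S_0}\preceq\hat\Sigma_{S_0}\preceq2\Sigma_{S_0}$. Condition on such an $X$. Each $\hat\beta_j-\beta_j^0$ is centered Gaussian with variance at most $2\sigma^2/(n\phi_0)$. Each entry of $X^T(I-\mathcal P_{S_0})\epsilon/n$ is centered Gaussian with variance at most $2\sigma^2/n$.

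Take $\phi=(1-\delta/2)\phi_0$ and apply Theorem 1 with $\Lambda=\phi_0I_{S_0}$. For any small $\delta'>0$, a large enough constant in (2) then ensures, with probability at least $1-C/p$,
$$
\|\hat\beta-\beta^0\|_\infty\le\delta'b,\qquad \hat\lambda\le\delta'b/B,\qquad k\tau\le\delta'/B^2 .
$$
It follows that $\|\hat\beta\|_\infty\le M$ and
$$
\Delta\ge\big[(\phi-2\delta')(1-\delta')^2-4\delta'\big]b^2 .
$$
Choosing $\delta'$ small proves (a).

For (b), let $\mathcal N(d)$ be the number of models within $d$ swaps of a given model. Then $\mathcal N(d+d')\le\mathcal N(d)\mathcal N(d')$ and $\mathcal N(1)\le p^2$. Setting the coordinates of $\hat\beta$ in $A\setminus S$ to zero shows that
$$
m(S)\le m(A)+2\phi_1M^2|A\setminus S| .
$$
Thus $\mathcal N(d_0)\le|\mathcal G|$ for $d_0=\lfloor\eta/(2\phi_1M^2)\rfloor$. By (a), $\eta/\Delta\le J(d_0+1)$. The number of fitted models is therefore at most $\mathcal N(d_0+1)^J\le(p^2|\mathcal G|)^J$. $\square$

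### A.3 Proofs of Proposition 2 and Corollary 2

Let $\bar\beta$ minimize the MSE over the ball $\|\beta\|_1\le kM$. By first-order optimality, every $\beta$ in this ball satisfies
$$
\|X(\beta-\bar\beta)\|_2^2/n\le\mathrm{MSE}(\beta)-\mathrm{MSE}(\bar\beta).
$$
The right side equals $g$ for $\hat\beta$. It is at most $\eta+g$ when $\beta$ attains $m(S)$ for some $S\in\mathcal G$. Hence $z=\beta-\hat\beta$ satisfies
$$
z^T\hat\Sigma z\le(\sqrt{\eta+g}+\sqrt g)^2,\qquad\|z\|_1\le2kM .
$$
On the other hand,
$$
n\,z^T\hat\Sigma_Az=\|X_{S\cap A}\beta_{S\cap A}-X\hat\beta\|_2^2\ge\|(I-\mathcal P_{S\cap A})X\hat\beta\|_2^2 .
$$
Now (1), with $\Gamma=\phi\hat\Sigma_A$, gives (3).

For the corollary, let $s_1^2=z^T\Sigma_Az$ and $s_2^2=z^T\Sigma_{A^c}z$ for an arbitrary $z$. Then
$$
z^T\Sigma z\ge s_1^2-2\rho s_1s_2+s_2^2\ge(1-\rho^2)s_1^2 .
$$
Thus Theorem 1 applies to $\Lambda=(1-\rho^2)\Sigma_A$, with $|A|$ in place of $k$. By (F2), for a small fixed $\delta$ we have $\phi\hat\Sigma_A\preceq(1-\delta)\Lambda$ with probability tending to one. Since $k^2M^2=O(k)$, this gives $k^2M^2\tau_2(\phi\hat\Sigma_A)=o_P(1)$.

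Finally, $m^*\le\|\epsilon\|_2^2/n$ and $\mathrm{MSE}(\bar\beta)\ge\|\epsilon\|_2^2/n-4kM\|X^T\epsilon\|_\infty/n$. Therefore
$$
g\le m(\hat S)-m^*+O_P\big(\sqrt{k\log p/n}\big)=o_P(1).\qquad\square
$$

### A.4 Proof of Theorem 3

The following lemma is used for both lower bounds.

**Lemma 2.** *Let $X$ have any law, and let $Y=X\beta^0+\epsilon$ with $\epsilon\sim N_n(0,I)$ independent of $X$. Suppose that $n/(k\log p)\to\infty$ and $\eta>0$ is fixed. Let $\beta'$ satisfy $\|\beta'\|_\infty\le M$ and $\|X(\beta'-\beta^0)\|_2^2=o_P(n)$. Then, with probability tending to one, every model of size $k$ that contains $\mathrm{supp}\,\beta'$ belongs to $\mathcal G$.*

*Proof.* For every $S$ of size $k$, we have $n\,m(S)\ge\|\epsilon\|_2^2-\|\mathcal P_{S\cup S_0}\epsilon\|_2^2$. Given $X$, the last term is chi-square with at most $2k$ degrees of freedom. Its maximum over at most $p^k$ models is $O_P(k\log p)$. Thus $m^*\ge1-o_P(1)$, whereas $\mathrm{MSE}(\beta')=1+o_P(1)$. $\square$

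We map a sign matrix to regression data in polynomial time. The null law will be mapped exactly to $\mathbb Q$. Under the planted law, the statement in question will be false with probability tending to one, so a verifier asserts it with probability $o(1)$. By (B1), the same then holds under $\mathbb Q$.

*An orthonormal system.* Note that $\alpha<1/2$, because $n/k\to\infty$. Let $q$ be the prime in (a), and let $q=2$ for (b) and (c). Let $L$ be the largest power of $q$ not exceeding $k^{1/2+\alpha/3}$, and set
$$
a=\lfloor k/L\rfloor,\qquad h=\frac{L-1}{q-1},\qquad r=\lceil k^{1-\alpha/6}\rceil,\qquad N=\lfloor k^2/4\rfloor .
$$
Then $ah\asymp k$ and $a\asymp k^{1/2-\alpha/3}$, so (B1) applies.

Divide $S_0$ into $a$ blocks of size $L$ and a remainder of fewer than $L$ elements. Identify each block with a vector space over $\mathbb F_q$. It has exactly $h$ hyperplanes through the origin. Associate the groups of rows with the blocks, and the rows in a group with the hyperplanes of its block.

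If row $i$ corresponds to the hyperplane $H_i$ in the block $U_i$, put $w_i=1_{U_i}-q1_{H_i}\in\mathbb R^k$. A hyperplane has $L/q$ points, and two distinct hyperplanes in one block share $L/q^2$ points. Hence the $w_i$ are orthogonal, with $\|w_i\|_2^2=L(q-1)$. Let $O$ be the $k\times ah$ matrix whose columns are the normalized $w_i$.

*The map.* Multiply each input sign by the absolute value of an independent standard Gaussian variable, and call the resulting matrix $G$. Draw independent standard Gaussian matrices $X_0$ and $W'$, of sizes $n\times k$ and $n\times N$. Define
$$
F=X_0(X_0^TX_0)^{-1/2},\qquad W=FOG+(I-FOO^TF^T)W' .
$$
Let $X$ consist of $X_0$, $W$, and $p-k-N$ further independent Gaussian columns. Put $Y=X\beta^0+\epsilon$, with fresh noise.

The matrix $FO$ has orthonormal columns. Under the null law $G$ is standard Gaussian, so $W$ is standard Gaussian conditionally on $X_0$. Hence $(X,Y)\sim\mathbb Q$.

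*The competitor.* Under the planted law, let $\mathcal I$ be the planted rows, and let $T$ be the columns of $X$ that correspond to the planted columns. Put
$$
u=\sum_{i\in\mathcal I}w_i,\qquad \mu=\sqrt{2/\pi},\qquad\gamma=\frac{\sqrt{nL(q-1)}}\mu=O(k^{1-\alpha/3}).
$$
Given $\mathcal I$ and $T$, the entries of $G$ are independent with variance at most one. The planted entries have mean $\mu$, and the others are centered. Consequently
$$
\frac\gamma rX1_T=\sqrt n\,Fu+\gamma\zeta,\qquad E\|\zeta\|_2^2\le n/r .
$$
Regard $u$ as a vector in $\mathbb R^p$ supported on $S_0$, and let $z=(\gamma/r)1_T-u$. Then
$$
Xz=(\sqrt nF-X_0)u+\gamma\zeta .
$$
By (F2), $\|\sqrt nF-X_0\|_{\rm op}=O_P(\sqrt k)$. Moreover, $\|u\|_2^2\le qk$ and $\gamma^2/r=O(k^{1-\alpha/2})$. Therefore
$$
\|Xz\|_2^2=O_P(k^2+nk^{1-\alpha/2})=o_P(nk). \tag{8}
$$

Define $\beta'=\beta^0+bz$. Each block has exactly one planted hyperplane. On that block, $\beta'$ equals $qb$ on the hyperplane and zero off it. It equals $b$ on the remainder of $S_0$, and $b\gamma/r=o(b)$ on $T$. For large $k$ it follows that
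$$
\|\beta'\|_\infty\le qb,\qquad|\mathrm{supp}\,\beta'|\le k/q+L+r=k/q+o(k). \tag{9}
$$

*Part (a).* Since $b^2=1/k$, (8) gives $\|X(\beta'-\beta^0)\|_2^2=o_P(n)$. Extend the support of $\beta'$ to size $k$ with predictors outside $S_0$. By Lemma 2 and (9), with probability tending to one this model belongs to $\mathcal G$ and has fewer than $\omega k$ predictors of $S_0$.

*Part (b).* Now (8) gives $\|X(\beta'-\beta^0)\|_2^2=o_P(k\log k)$. This vector is independent of $\epsilon$. The residual $e=Y-X\beta'$ therefore satisfies
$$
\|e\|_2^2=\|\epsilon\|_2^2+o_P(k\log k).
$$
We use the places freed by $\beta'$ to fit part of this residual.

Take $\ell=\lfloor k/4\rfloor$ disjoint groups of $k$ columns among the further Gaussian columns. They are independent of $e$. In each group, select the column with the largest inner product with $e/\|e\|_2$. By Gaussian tail bounds, all $\ell$ maxima lie between $\sqrt{\log k}$ and $3\sqrt{\log k}$ with probability tending to one.

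Let $y$ be the sum of the selected columns. Their components orthogonal to $e$ are independent of the selection, so
$$
\|y\|_2^2\le9\ell^2\log k+(1+o_P(1))\ell n=(1+o_P(1))\ell n .
$$
With the coefficient $b_1=\sqrt{\log k/n}\le M$, we obtain
$$
\|e-b_1y\|_2^2\le\|e\|_2^2-2b_1\ell\sqrt{\log k}\,\|e\|_2+b_1^2\|y\|_2^2\le\|\epsilon\|_2^2-(1-o_P(1))\,\ell\log k .
$$
This fit uses at most $3k/4+o(k)$ predictors and respects the bound $M$. In contrast,
$$
n\,m(S_0)\ge\|\epsilon\|_2^2-\|\mathcal P_{S_0}\epsilon\|_2^2=\|\epsilon\|_2^2-O_P(k).
$$
Thus $S_0$ is not a best model, with probability tending to one.

*Part (c).* Every coordinate of $u$ inside a block has absolute value at least one. Hence $\|z_{S_0}\|_1$ and $\|z_{S_0}\|_2^2$ are both at least $k-L$, while $\|z_{S_0^c}\|_1=\gamma=o(k)$. So $z$ eventually lies in the cone, and (8) gives $\mathrm{RE}(S_0,c_0)=o_P(1)$. $\square$

### A.5 Proof of Theorem 4

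Put $r=\lceil k/4\rceil$ and $\theta=2/\min(B,k)\le1$. Let $u$ have independent fair entries $\pm k^{-1/2}$ on $S_0$ and zeros elsewhere. Independently, let $v=r^{-1/2}1_T$ for a uniform set $T\subseteq S_0^c$ of size $r$. Given $(u,v)$, draw the rows of $X$ independently as
$$
x=\xi-\langle\xi,v\rangle v+\theta\langle\xi,u\rangle v,\qquad\xi\sim N_p(0,I).
$$
Let $Y=X\beta^0+\epsilon$, with independent noise. This defines $\mathbb P$.

*Part (a).* We have $Xv=\theta Xu$. Hence $\beta'=\beta^0+b\sqrt k\,(v/\theta-u)$ satisfies $X\beta'=X\beta^0$. Its entries on $S_0$ are independently $0$ or $2b$, with equal probability. Its entries on $T$ are at most $2b/\theta\le M$. With probability tending to one, its support has $k/2+o(k)$ elements in $S_0$ and fewer than $k$ in total. Extend the support outside $S_0$ and apply Lemma 2.

*Part (b).* We may assume $D\ge1$, so that $n\le k^2$. Under both laws, $f$ is the same polynomial in $(X,\epsilon)$. Averaging over $\epsilon$ preserves both means and increases neither the degree nor the variance. We may therefore assume that $f$ depends only on $X$.

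Let $H_\iota$ be the orthonormal Hermite polynomials in the entries of $X$. By the Cauchy–Schwarz inequality, it suffices to prove
$$
\sum_{1\le|\iota|\le D}(E_{\mathbb P}H_\iota)^2=O(k^2/p). \tag{10}
$$

Write $E_\Psi$ for expectation when the rows are independent $N(0,I+\Psi)$. The Hermite generating function shows that $E_\Psi H_\iota$ vanishes for odd $|\iota|$, and is a homogeneous polynomial of degree $d$ in $\Psi$ when $|\iota|=2d$. For small $\Psi$ and $\Psi'$, a Gaussian integral shows that the two likelihood ratios have inner product $\det(I-\Psi\Psi')^{-n/2}$ in $L_2(\mathbb Q)$. Parseval's identity and homogeneity give
$$
\sum_{|\iota|=2d}E_\Psi H_\iota\;E_{\Psi'}H_\iota=[s^d]\det(I-s\Psi\Psi')^{-n/2}, \tag{11}
$$
where $[s^d]$ extracts the coefficient of $s^d$. Both sides are polynomials in $(\Psi,\Psi')$, so (11) holds for all covariance matrices, including singular ones.

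In our construction,
$$
\Psi=\theta(uv^T+vu^T)+(\theta^2-1)vv^T .
$$
Take an independent copy $(u',v')$ with support set $T'$, and put $\chi=\langle u,u'\rangle$ and $Z=|T\cap T'|$. The nonzero eigenvalues of $\Psi\Psi'$ are the squares of those of
$$
\begin{pmatrix}0&\theta\\ \theta&\theta^2-1\end{pmatrix}\begin{pmatrix}\chi&0\\0&Z/r\end{pmatrix}.
$$
The trace and determinant of this product are at most $Z/r$ and $\theta^2|\chi|Z/r$ in absolute value. The squares of its eigenvalues therefore have modulus at most
$$
\varrho=2Z^2/r^2+2\theta^2|\chi|Z/r .
$$
For $d\le D\le n$, the absolute value of (11) is then at most $\binom{n+d-1}d\varrho^d\le(2n\varrho)^d/d!$. Averaging over the two copies bounds the left side of (10) by
$$
\sum_{1\le d\le D}\frac{(2n)^dE\varrho^d}{d!}.
$$

The variables $\chi$ and $Z$ are independent. Khintchine's inequality gives $E|\chi|^d\le(d/k)^{d/2}$. For $j\ge1$ we have $EZ^j\le j!\,\pi_0$, where $\pi_0=Ee^Z-1$. The exponential moment of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963). Hence
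$$
\pi_0\le\exp\{2r^2/(p-k)\}-1=O(k^2/p).
$$
Using $\varrho^d\le4^d\{(Z/r)^{2d}+(\theta^2|\chi|Z/r)^d\}$ and $(2d)!/d!\le(2d)^d$, we get
$$
\frac{(2n)^dE\varrho^d}{d!}\le\pi_0\Big[\Big(\frac{16nd}{r^2}\Big)^d+\Big(\frac{8n\theta^2\sqrt d}{r\sqrt k}\Big)^d\Big].
$$
Since $n\le k^2$, replacing $B$ by $\min(B,k)$ does not change $D$. Both expressions in parentheses are thus at most $1/2$ for $d\le D$. The sum is at most $2\pi_0$, which proves (10). $\square$

The exact relation $Xv=\theta Xu$ is not essential. Adding independent Gaussian noise of variance at most one to $\langle x,v\rangle$ replaces $\theta^2-1$ by another number in $[-1,1]$, and the proof of (b) is unchanged. Part (a) persists when this variance is small enough.
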